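# Nonconvergence and suboptimality of Wasserstein–Fisher–Rao descent for Gaussian mixtures with a compactly supported data law

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite sample and with a small step size, Wasserstein–Fisher–Rao descent for Gaussian location mixtures is known to converge. Its limit maximizes the likelihood if the initial measure has full support. We show that both conclusions can fail when the sample is replaced by a compactly supported data law.

For each $d\ge9$ and $\Delta>0$, we construct such a law on $\mathbb R^d$. For every sufficiently small step size, there is a full-support initial measure from which the likelihood gap exceeds $\Delta$ at all iterations and the fitted densities do not converge. This measure depends on the step size and has atoms. On independent samples from the law, with this initialization and step size held fixed, the trajectory length and the time to reach gap $\Delta$ tend to infinity with the sample size.

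The proof uses arbitrarily small atoms to move the iterates back and forth between two sets of suboptimal states. This motion carries all other mass into a region where reweighting removes it.

## 1. Introduction

The nonparametric maximum likelihood problem for Gaussian location mixtures is convex in the mixing distribution. Wasserstein–Fisher–Rao (WFR) descent attacks it by moving and reweighting mass. The known step-size condition does not involve the number of observations. We ask whether the convergence theory also survives when there are infinitely many.

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$, and let $W$ have a compactly supported law $P$. For $\rho\in\mathcal P(\mathbb R^d)$, put
$$
L(\rho)=-\mathbb E\log(\phi*\rho)(W),\qquad L^*=\inf_\rho L(\rho),\qquad
g_\rho(\xi)=\mathbb E\frac{\phi(W-\xi)}{(\phi*\rho)(W)} .
$$
The iteration of Yan, Wang and Rigollet (2024) is $\rho_{n+1}=S\rho_n$, where
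$$
T_\rho=\mathrm{id}+\eta\nabla g_\rho,\qquad \widetilde\rho=(T_\rho)_\#\rho,\qquad
S\rho=(1-\eta+\eta g_{\widetilde\rho})\,\widetilde\rho. \tag{1.1}
$$

Suppose that $P$ is the empirical law of $N$ observations. Wang et al. (2026, Theorem 2.1) prove the following for every $\rho_0$ and $0<\eta\le\eta_0$. The sequence $(\rho_n)$ has finite length in the bounded-Lipschitz metric $d_{\rm BL}$ and converges weakly. If $\rho_0$ has full support, the limit minimizes $L$. In a fixed dimension, $\eta_0$ is an explicit positive continuous function of $L(\rho_0)$ and the diameter of the data.

This statement makes sense for every compactly supported $P$. Its proof compresses a measure to $N+2$ atoms, so the restriction to finite samples might appear technical. We show that it cannot be removed, even if one asks only that $L(\rho_n)\to L^*$.

Convergence to a bad fixed point cannot produce such an example. At a suboptimal measure, $g_\rho$ exceeds one somewhere, and mass near its maximum grows geometrically. The trajectory must therefore keep moving, and it must keep emptying the regions of growth. Our construction has three parts.

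First, we build a circle of suboptimal stationary measures with equal loss. Each consists of two opposite atoms, which we call the *rotor*, and three uniform *rings*. The parameter is the angle of the rotor.

Second, we replace two of the rings by finitely many atoms. Each discretization error exerts a torque on the rotor, and the two torques vanish at different angles. Adding atoms of arbitrarily small initial mass can make either error negligible relative to the other. This moves the rotor by an amount that does not shrink with the added mass.

Third, we design one coordinate of the data to act as a ratchet. Each move of the rotor lets a particle cross a barrier that it cannot recross. After a fixed number of moves, the particle is confined to a region where $g_\rho\le1/2$. We can then give it positive initial mass without losing control of the trajectory. Repeating this produces full support.

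### 1.1. Related work and attribution

Chizat and Bach (2018), Chizat (2022, Theorem 2.2), Yan, Wang and Rigollet (2024, Theorem 2) and Petit, Poon and Peyré (2026) prove global optimality from well-spread initializations under the assumption that the trajectory converges. Lemma 3.2 is a form of their escape argument. Wang et al. (2026) remove the assumption for Gaussian mixtures on finite samples. We use their descent estimates, their truncation of the region $\{g_\rho\le1/2\}$ and their application of the Łojasiewicz inequality.

Their suboptimal limits require either an initialization without full support or the omission of reweighting. Their Corollary 7.1 obtains long waiting times by varying the initial measure. Our example has full support and both substeps, and our waiting times diverge for a single initial measure.

The closest precedent for the oscillation is due to Park and Pego (2023). They show that a nonlocal gradient flow with a cubic nonlinearity need not converge. They superimpose infinitely many small perturbations, each of which causes a macroscopic drift along a curve of unstable equilibria. We borrow this strategy. Their flow has no reweighting and so has no growth region to empty. Transport by switching between asymmetric potentials is familiar from the physics of ratchets (Reimann, 2002). We know of no earlier counterexample to convergence for the Gaussian mixture likelihood.

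For the Fisher–Rao flow started uniformly on a ball around the data, Gupta and Mukherjee (2026, Theorem 2.2) bound the time to reach a given gap independently of $N$. Corollary 2.2 shows that full support does not yield such a bound for WFR descent.

Section 2 states the results, and Section 3 collects general estimates. Section 4 constructs the data law. Sections 5 and 6 control the rotor, and Section 7 constructs the initial measure. Section 8 returns to finite samples.

## 2. Main results

**Theorem 2.1 (Failure for a compactly supported law).** *Let $d\ge9$ and $\Delta>0$. There are a compactly supported law $P$ on $\mathbb R^d$ and $\eta_*>0$ with the following property. For every $0<\eta\le\eta_*$, there is $\rho_0\in\mathcal P(\mathbb R^d)$ such that:*

1. *$\rho_0$ gives positive mass to every Borel set of positive Lebesgue measure, so $\operatorname{supp}\rho_0=\mathbb R^d$;*
2. *the iterates (1.1) satisfy $\inf_n L(\rho_n)-L^*>\Delta$;*
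3. *the fitted densities $\phi*\rho_n$ do not converge pointwise on $\operatorname{supp}P$. In particular, $(\rho_n)$ has no weak limit and has infinite length in $d_{\rm BL}$.*

The proof occupies Sections 3–7. The theorem also limits what can be proved for finite samples.

**Corollary 2.2 (Nonuniformity in the sample size).** *In Theorem 2.1, $\eta_*$ can be chosen so that the following also holds. Fix $\eta$ and the corresponding $\rho_0$. Let $W_1,W_2,\dots$ be independent with law $P$. Let $L_N$ and $\rho^N_n$ be the loss and the iterates for the sample $W_1,\dots,W_N$, started from $\rho_0$. Almost surely, $\eta\le\eta_0$ for every $N$, and the quantities*
$$
\min\{n:L_N(\rho_n^N)-L_N^*\le\Delta\},\qquad \sum_{n\ge0}d_{\rm BL}(\rho^N_{n+1},\rho^N_n)
$$
*are finite for every $N$ and tend to infinity as $N\to\infty$.*

## 3. Descent estimates for a compactly supported law

Write
$$
e_\xi(W)=e^{\xi\cdot W-|\xi|^2/2},\qquad A_\rho=\int e_\xi\,\rho(d\xi)=\frac{\phi*\rho}{\phi}.
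$$
Then $g_\rho(\xi)=\mathbb E[e_\xi/A_\rho]$ and $\int g_\rho\,d\rho=1$. Also $L(\rho)=-\mathbb E\log A_\rho$ up to an additive constant. Supremum norms of functions of $W$ are taken over $\operatorname{supp}P$, so $\|A_\rho-A_{\rho'}\|_\infty\le Cd_{\rm BL}(\rho,\rho')$. If $\mathbb E_\xi$ refers to the law proportional to $(e_\xi/A_\rho)\,dP$, then
$$
\nabla\log g_\rho(\xi)=\mathbb E_\xi W-\xi,\qquad \nabla^2\log g_\rho(\xi)=\operatorname{Cov}_\xi W-I. \tag{3.1}
$$
Define the dissipation
$$
\mathcal D(\rho)=\int\{|\nabla g_\rho|^2+(g_\rho-1)^2\}\,d\rho,
$$
and call $\rho$ *stationary* if $\mathcal D(\rho)=0$.

**Lemma 3.1.** *Fix $\bar L>L^*$. There are $c_0,\eta_*>0$ such that, for $0<\eta\le\eta_*$ and $L(\rho)\le\bar L$,*
$$
\phi*\rho\ge c_0\ \text{ on }\operatorname{supp}P,\qquad \eta g_\rho\le\tfrac12,\qquad \eta\|\nabla^2g_\rho\|_{\rm op}\le\tfrac12 .
$$
*Moreover, with $C$ independent of $\rho$,*
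$$
\mathcal D(\rho)+d_{\rm BL}(\widetilde\rho,\rho)^2+d_{\rm BL}(S\rho,\rho)^2\le C\{L(\rho)-L(S\rho)\}. \tag{3.2}
$$

*Proof.* We follow Appendix A of Wang et al. (2026), with expectations in place of sample averages. At some point of $\operatorname{supp}P$ we have $\phi*\rho\ge e^{-\bar L}$. Hence the mass of a fixed ball is bounded below, which gives $c_0$. Both $g_\rho$ and $\|\nabla^2g_\rho\|_{\rm op}$ are at most $\phi(0)/c_0$. Take $\eta_*=c_0/(2\phi(0))$.

Put $h=1-\eta+\eta g_{\widetilde\rho}$, $D_1=\int|\nabla g_\rho|^2d\rho$ and $D_2=\int(g_{\widetilde\rho}-1)^2d\widetilde\rho$. Jensen's inequality under the posterior law of $\xi$ given $W$ yields
$$
L(\rho)-L(\widetilde\rho)\ge\eta\int(1-\tfrac\eta2g_\rho)|\nabla g_\rho|^2d\rho\ge\tfrac\eta2D_1,
$$
$$
L(\widetilde\rho)-L(S\rho)\ge\int g_{\widetilde\rho}\log h\,d\widetilde\rho\ge\int h\log h\,d\widetilde\rho\ge\tfrac{\eta^2}3D_2 .
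$$
The two substeps have lengths at most $\eta\sqrt{D_1}$ and $\eta\sqrt{D_2}$. Finally, $\|g_{\widetilde\rho}\circ T_\rho-g_\rho\|_{L^2(\rho)}\le C\sqrt{D_1}$, so $\mathcal D(\rho)\le C(D_1+D_2)$. ∎

Let $\Psi_n^\rho=T_{S^{n-1}\rho}\circ\dots\circ T_\rho$ be the flow of a particle. We use the following facts in the setting of Lemma 3.1.

- Each $T_\rho$ is a homeomorphism, and $S^n\rho$ has the same null sets as $(\Psi_n^\rho)_\#\rho$.
- By (3.1), $T_\rho\xi$ lies on a segment from $\xi$ to the convex hull of $\operatorname{supp}P$. Particle orbits are therefore bounded.
- There is a fixed closed ball $\mathcal B$, centered at the origin, outside which $g_\rho\le1/2$. Thus $\rho(\mathcal B^c)\le4\mathcal D(\rho)$.
- If $\rho^k\Rightarrow\rho$, then $A_{\rho^k}$, $g_{\rho^k}$ and each derivative of $g_{\rho^k}$ converge uniformly. Hence $L$, $\mathcal D$ and $S^n$ are weakly continuous, and $\Psi_n^{\rho^k}\to\Psi_n^\rho$ uniformly for fixed $n$. The same holds if $P$ also varies weakly within a fixed compact set.

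The Hessian bound also gives the ascent inequality
$$
g_\rho(T_\rho\xi)\ge g_\rho(\xi)+\tfrac\eta2|\nabla g_\rho(\xi)|^2. \tag{3.3}
$$

**Lemma 3.2 (Escape).** *Let $L(\nu)\le\bar L$ and $g_\nu(\xi_*)>1$. There are a neighborhood $\mathcal V$ of $\xi_*$ and $\delta>0$ such that no trajectory with $L(\rho_0)\le\bar L$ and $\rho_0(\mathcal V)>0$ satisfies $\sup_n\|A_{\rho_n}-A_\nu\|_\infty\le\delta$.*

*Proof.* By Sard's theorem, $g_\nu$ has a regular value $\gamma\in(1,g_\nu(\xi_*))$. The set $\mathcal V=\{g_\nu\ge\gamma\}$ is compact, and (3.3) gives $\min_{\mathcal V}g_\nu\circ T_\nu>\gamma$. For small $\delta$, the condition $\|A_\rho-A_\nu\|_\infty\le2\delta$ therefore implies $T_\rho\mathcal V\subset\mathcal V$ and $g_\rho\ge(1+\gamma)/2$ on $\mathcal V$.

Along a trajectory as in the statement, this condition holds for every $\rho_n$. By (3.2), it also holds for $\widetilde\rho_n$ when $n$ is large. So $\rho_n(\mathcal V)$ remains positive and eventually grows geometrically, which is impossible. ∎

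## 4. The data law

Write $\xi=(x,y,z)$ and $W=(X,Y,Z)$. Here $x\in\mathbb R^2$, $z\in\mathbb R$, and $y=(y_1,y_2,y_3,y_4)$ with $y_1,y_2,y_3\in\mathbb R^2$ and $y_4\in\mathbb R^{d-9}$. Let $E_0$ be the $x$-plane and $E_j$ the $y_j$-plane, $j=1,2,3$. Put
$$
u_\theta=(\cos\theta,\sin\theta),\qquad \theta_j=(j-1)\pi/3,\qquad \Theta_j=\theta_j+\tfrac\pi2\mathbb Z .
$$
The Bessel functions $I_k(t)=(2\pi)^{-1}\int_0^{2\pi}e^{t\cos\beta}\cos k\beta\,d\beta$ are positive for $t>0$.

### 4.1. The radii and the law of $X$

For $a\in\{1/3,1\}$, let
$$
H_{a,R}(t)=e^{-t^2/2}\{aI_0(Rt)+1-a\}.
$$
For large $R$, this function has a unique maximizer on $[0,\infty)$, which is positive and nondegenerate. Indeed, $H_{a,R}\le e^{3R^2/8}$ on $[0,R/2]$, whereas $H_{a,R}(R)\asymp e^{R^2/2}/R$. On $[R/2,\infty)$, the quantity $1+(\log H_{a,R})''(t)$ is a tilted variance, which is $O(t^{-2})$ by Laplace's method.

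Choose a large $R_Y$, put $\Lambda=\max H_{1/3,R_Y}$, and choose $R_0$ with $\max H_{1,R_0}=\Lambda$. Both $\Lambda$ and $R_0$ tend to infinity with $R_Y$. We may thus assume that $\log\Lambda>\Delta$, that $R_0>2$, and that $H_{1/3,R_Y}$ and $H_{1,R_0}$ have unique nondegenerate positive maximizers. Call these $r$ and $s_0$.

For parameters $c,R,s$, let $X=|X|u_\alpha$, where $\alpha$ is a uniform angle and $|X|$ is independent and uniform on $[R,R+c]$. Define
$$
\omega_\theta=\frac1{1+c\cosh(sX\cdot u_\theta)},\qquad
G_\theta(x)=\mathbb E[e^{x\cdot X-|x|^2/2}\omega_\theta],\qquad
v_\theta(x)=\frac{\mathbb E[e^{x\cdot X}\omega_\theta\cos4\alpha]}{\mathbb E[e^{x\cdot X}\omega_\theta]} .
$$

**Lemma 4.1.** *There is $v_0>0$ such that, for all small $c>0$, one can choose $(R,s)$, tending to $(R_0,s_0)$ as $c\to0$, with the following properties.*

1. *The function $t\mapsto G_\theta(tu_\theta)$ is maximal exactly at $\pm s$. These maxima are nondegenerate, and $G_\theta(su_\theta)=\Lambda G_\theta(0)$.*
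2. *We have $\nabla^2\log G_\theta(0)\succ0$. If $\theta\in\Theta_j$ with $j\in\{1,2\}$, then $(-1)^{j-1}v_\theta\ge2v_0$ at every nonzero critical point of $G_\theta$.*
3. *There is a continuous function $\chi$ with $|\chi|\le1$ such that*
$$
\mathbb E[\chi(|X|)\,\omega_0\cos2\alpha]=0,\qquad \mathbb E[\chi(|X|)\,\omega_0^2\cos2\alpha]\ne0. \tag{4.1}
$$

*Proof.* (1) We require that $s$ be a critical point of $t\mapsto G_0(tu_0)$ and that $G_0(su_0)=\Lambda G_0(0)$. At $c=0$, these equations read $\partial_tH_{1,R}(s)=0$ and $H_{1,R}(s)=\Lambda$. Their Jacobian determinant at $(s_0,R_0)$ is $\partial_t^2H\,\partial_RH\ne0$. The implicit function theorem gives $(s,R)$. As $c\to0$, the function $t\mapsto G_0(tu_0)$ tends to $H_{1,R_0}$ in $C^2(\mathbb R)$, which proves (1).

(2) As $c\to0$, $G_\theta(x)\to H_{1,R_0}(|x|)$ in $C^2$. The logarithm of the limit has Hessian $(R_0^2/2-1)I$ at the origin. This proves the first assertion and confines the nonzero critical points to a fixed annulus $0<t_1\le|x|\le R_0+1$.

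To find their angles, take $\theta=0$. Fix $|X|$ and $t>0$, and put $k(\alpha)=\cosh(t|X|\cos\alpha)$. As a function of $\alpha$, the weight $\omega_0$ is even and $\pi$-periodic, with positive derivative on $(0,\pi/2)$. For $0<\beta<\pi/2$,
$$
\frac d{d\beta}\int_{-\pi/2}^{\pi/2}k(\alpha-\beta)\,\omega_0\,d\alpha
=\int_0^{\pi/2}\{k(\alpha-\beta)-k(\alpha+\beta)\}\,\partial_\alpha\omega_0\,d\alpha>0 .
$$
By symmetry, every nonzero critical point of $G_\theta$ has argument in $\theta+\frac\pi2\mathbb Z$. Uniformly on the annulus,
$$
v_\theta(x)\longrightarrow\cos(4\arg x)\,\frac{I_4(R_0|x|)}{I_0(R_0|x|)} .
$$
The cosine is $1$ on $\Theta_1$ and $-1/2$ on $\Theta_2$. Take $v_0$ to be one fifth of the minimum of the Bessel ratio on the annulus.

(3) For $k=1,2$, let $h_k(t)$ be the angular average of $\omega_0^k\cos2\alpha$ at $|X|=t$. These functions are real analytic on $\mathbb R$. With $\gamma=c/(1+c)$,
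$$
h_k(t)=-\frac{k\gamma}{8(1+c)^k}\Big\{(st)^2+\Big(\frac1{12}-\frac{(k+1)\gamma}4\Big)(st)^4+O(t^6)\Big\}.
$$
They are therefore linearly independent on every interval. Take $\chi$ proportional to the component of $h_2$ orthogonal to $h_1$ in $L^2[R,R+c]$. ∎

### 4.2. A circle of suboptimal measures

Let $0<\epsilon\le1/2$. Given $X$, draw a label $J\in\{1,2,3\}$ with
$$
\mathbb P(J=j\mid X)=\tfrac13\{1+\epsilon\chi(|X|)\cos2(\alpha-\theta_j)\}. \tag{4.2}
$$
Given $(X,J)$, let $Y_J$ be uniform on the circle of radius $R_Y$, and let the other blocks of $Y$ be zero. Given $(X,J,Y)$, let $Z$ have density
$$
\phi_1(z)\{f_0(z)+\epsilon f_1(z)\cos4\alpha\},
$$
where $\phi_1$ is the standard Gaussian density on $\mathbb R$. The functions $f_0,f_1$ are even, continuous and compactly supported, and satisfy
$$
|f_1|\le f_0,\qquad \int\phi_1f_0=1,\qquad\int\phi_1f_1=0. \tag{4.3}
$$
We choose $\epsilon,f_0,f_1$ in Section 4.3. This subsection holds for any such choice.

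Let $\Gamma$ be the group generated by the rotations of $y_3$ and the separate sign changes of $x,y_1,y_2,y_4,z$. Write $[\xi]$ for the uniform probability measure on the $\Gamma$-orbit of $\xi$. The law $P$ of $W$ is invariant under $\Gamma$, and also under rotations of $y_1$ and of $y_2$.

Let $U_j$ be uniform on the circle of radius $r$ in $E_j$. Define $p\in(0,1)$ and $b$ by $b=(1-p)\Lambda$ and $pe^{-s^2/2}=cb$, and set
$$
\nu_\theta=p\,[(su_\theta,0,0)]+\frac{1-p}3(U_1+U_2+U_3).
$$
We write $A_\theta$ and $g_\theta$ for $A_{\nu_\theta}$ and $g_{\nu_\theta}$. The rings contribute $b$ to $A_\theta$ for every label, so $A_\theta=b/\omega_\theta$. The law of $X$ is rotation invariant. Hence $L_0:=L(\nu_\theta)$ does not depend on $\theta$.

By the first identity in (4.1) and reflection symmetry, $\mathbb E[\omega_\theta\mathbf 1_{J=j}]=G_\theta(0)/3$. Therefore
$$
g_\theta=G_\theta/b\ \text{ on }E_0,\qquad
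g_\theta(\xi)=G_\theta(0)H_{1/3,R_Y}(|\xi|)/b\ \text{ on }E_1\cup E_2\cup E_3 .
$$
By Lemma 4.1(1), the maxima on the line $\mathbb Ru_\theta\subset E_0$ and on the three planes coincide. Their common value is one, because $\int g_\theta\,d\nu_\theta=1$. Thus
$$
g_\theta\le1\ \text{ on }\ \mathbb Ru_\theta\cup E_1\cup E_2\cup E_3,\quad\text{with equality exactly on }\operatorname{supp}\nu_\theta . \tag{4.4}
$$
These maxima are nondegenerate in the radial direction.

Let $\rho^\dagger$ be the law of $(su_\beta,0,0)+\xi$, where $\beta$ is uniform and $\xi\sim(U_1+U_2+U_3)/3$ is independent. Then $A_{\rho^\dagger}=\Lambda H_{1,|X|}(s)$. As $c\to0$, we have $A_{\rho^\dagger}\to\Lambda^2$ and $A_\theta\to\Lambda$ uniformly. Since $\log\Lambda>\Delta$, we can fix $c$ so that
$$
L_0-L(\rho^\dagger)>\Delta. \tag{4.5}
$$

### 4.3. The ratchet

**Proposition 4.2.** *One can choose $\epsilon,f_0,f_1$, constants $\kappa,t_0>0$ and levels $0=z_0<z_1<\dots<z_q$ so that the following holds. Let $\rho$ be $\Gamma$-invariant, with $\|A_\rho-A_\theta\|_\infty\le\kappa$ for some $\theta$.*

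1. *We have $x\cdot\nabla_xg_\rho>0$ when $0<|x|\le t_0$, and $\partial_zg_\rho>0$ when $z\in(0,t_0]\cup\{z_1,\dots,z_q\}$.*
2. *We have $g_\rho\le1/2$ on $\Omega:=\{|z|\ge z_q\}$.*
3. *Let $0\le l<q$. Suppose that $\theta\in\Theta_1$ if $l$ is even and $\theta\in\Theta_2$ if $l$ is odd. Then $g_\rho$ has no critical point with $x\ne0$, $z\ne0$ and $z_l\le z\le z_{l+1}$.*

*Proof.* **Choice of $\epsilon$.** Put $M_i=\phi_1*f_i$. Then
$$
g_\theta(x,y,z)=\frac1b\,\mathbb E\Big[e^{x\cdot X-|x|^2/2}\omega_\theta\;\mathbb E[e^{y\cdot Y-|y|^2/2}\mid X]\;\{M_0(z)+\epsilon M_1(z)\cos4\alpha\}\Big].
$$
Up to a positive factor depending only on $y$ or $z$, each of the last two factors lies in $[1-\epsilon,1+\epsilon]$. Since $X$ is bounded, the gradient and Hessian of $\log g_\theta$ in $x$ differ from those of $\log G_\theta$ by $O(\epsilon)$. Also
$$
\partial_z\log g_\theta=\frac{M_0'+\epsilon vM_1'}{M_0+\epsilon vM_1},\qquad |v|\le1,\qquad v=v_\theta(x)+O(\epsilon), \tag{4.6}
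$$
where $v$ does not depend on $z$. These error bounds are uniform in $\xi,\theta,f_0,f_1$.

We have $|\nabla_x\log g_\theta|\ge1$ for $|x|\ge R+c+1$. By Lemma 4.1(2) and compactness, we can therefore fix $\epsilon,t_0,c_1>0$ such that
$$
\nabla_x^2\log g_\theta\succeq c_1I\qquad(|x|\le t_0), \tag{4.7}
$$
and, for $j\in\{1,2\}$,
$$
|\nabla_x\log g_\theta|\ge c_1\quad\text{or}\quad(-1)^{j-1}v\ge v_0\qquad(|x|\ge t_0,\ \theta\in\Theta_j). \tag{4.8}
$$
Moreover, $g_\theta\le C_1M_0(z)$ with $C_1$ independent of $f_0,f_1$.

**Choice of $f_0,f_1$.** Let $\lambda=\epsilon v_0/12$. Take a smooth even function $V$ with $V(t)=t^2/2$ near zero, $V'>0$ on $(0,\pi]$, and
$$
V'(t)=\lambda(1-4\sin^2t)\qquad(t\ge\pi).
$$
The last expression has mean $-\lambda$, so $e^{V(q\pi)}<1/(8C_1)$ for some integer $q\ge1$. Let $f\ge0$ be smooth, even and compactly supported, with $f=e^V$ on $[0,q\pi]$ and $f<1/(8C_1)$ on $[q\pi,\infty)$. Put
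$$
f_0(z)=a_\ell f(z/\ell),\qquad f_1(z)=f_0(z)\Big\{\sin^2\frac z{2\ell}-a'_\ell\Big\},\qquad z_l=l\pi\ell,
$$
where $a_\ell$ and $a_\ell'\in[0,1]$ enforce (4.3).

As $\ell\to\infty$, we have $a_\ell\to1$ and $a'_\ell\to0$. Hence $M_0(\ell t)\to f(t)$ and $M_1(\ell t)\to f(t)\sin^2(t/2)$ in $C^2(\mathbb R)$. Evaluate the ratio in (4.6) at $z=\ell t$ and multiply it by $\ell$. The result converges in $C^1[0,q\pi]$, uniformly in $|v|\le1$, to
$$
V'(t)+\frac{\epsilon v\sin t}{2\{1+\epsilon v\sin^2(t/2)\}} .
$$
This limit has derivative at least $3/4$ at zero and equals $\lambda$ at $\pi,\dots,q\pi$. If $(-1)^lv\ge v_0$, it is positive on $[l\pi,(l+1)\pi]\setminus\{0\}$. For $l=0$ this is clear. For $l\ge1$ the limit is at least
$$
\lambda(1-4\sin^2t)+\tfrac13\epsilon v_0|\sin t|\ge\lambda .
$$

Fix a large $\ell$. Then $g_\theta\le1/4$ on $\Omega$, and there is $c_2>0$ such that:

- $\partial_z^2\log g_\theta\ge c_2$ for $|z|\le t_0$;
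- $\partial_z\log g_\theta\ge c_2$ at $z_1,\dots,z_q$;
- $\partial_z\log g_\theta\ge c_2$ on $[\max(z_l,t_0),z_{l+1}]$ whenever $(-1)^lv\ge v_0$.

**Choice of $\kappa$.** By (3.1), replacing $A_\theta$ by $A_\rho$ changes $\log g$ and its first two derivatives by $O(\kappa)$, uniformly on $\mathbb R^d$. For small $\kappa$, all the derivative bounds above persist with $c_1/2$ and $c_2/2$, and (2) holds. Since $g_\rho$ is even in $x$ and in $z$, the Hessian bounds and the bounds at $z_1,\dots,z_q$ give (1). Part (3) follows from (1) when $|x|\le t_0$ or $z\le t_0$, and from the alternative (4.8) otherwise. ∎

The law $P$ is now fixed. Take $\eta_*$ from Lemma 3.1 with $\bar L=L_0+1$, and fix $0<\eta\le\eta_*$.

If $\rho$ is $\Gamma$-invariant and $L(\rho)\le\bar L$, then $T_\rho$ is a homeomorphism commuting with $\Gamma$. It therefore maps each $E_j$ onto itself. It does the same for $\{x=0\}$ and $\{z=0\}$, and hence for
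$$
\mathcal O=\{x\ne0,\ z\ne0\}.
$$
If $\rho$ also satisfies the hypothesis of Proposition 4.2, then $T_\rho$ maps each of the sets
$$
\{z>z_l\},\quad\{z\ge z_l\},\quad\{z\ge t\},\quad\{|x|\ge t\}\qquad(0\le l\le q,\ 0<t\le t_0/2) \tag{4.9}
$$
into itself. For the first three, use Proposition 4.2(1) and the strict monotonicity of $z\mapsto z+\eta\partial_zg_\rho$. For the last, a step does not decrease $|x|$ when $|x|\le t_0$, and it never changes $x$ by more than $|x|/2$.

## 5. An invariant class and the angle of the rotor

Let $\mathcal C$ be the weakly closed set of probability measures
$$
\rho=\mu_0+\mu_1+\mu_2+\mu_3+\mu_\infty
$$
with nonnegative $\Gamma$-invariant parts of the following kind. The part $\mu_0$ is a multiple of a single $[\xi]$ with $\xi\in E_0$. For $j=1,2,3$, the part $\mu_j$ is carried by $E_j$. The part $\mu_\infty$ is carried by $\Omega$. Let $\theta(\rho)$ be an angle such that $\mu_0$ is carried by $\mathbb Ru_{\theta(\rho)}$. For $0<\tau<1$, put
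$$
\mathcal C_\tau=\{\rho\in\mathcal C:L(\rho)\le L_0+\tau\},\qquad
\mathcal S_\tau=\{\rho\in\mathcal C_\tau:\mathcal D(\rho)=0\}.
$$
The set $\mathcal S_\tau$ is weakly compact, since its elements are carried by $\mathcal B$.

Let $F_0,\dots,F_3$ be the functions $A$ associated with the normalized rotor and the three rings:
$$
F_0=e^{-s^2/2}\cosh(sX\cdot u_\theta),\qquad
F_j=e^{-r^2/2}\{I_0(rR_Y)\mathbf 1_{J=j}+\mathbf 1_{J\ne j}\}.
$$
They are linearly independent in $L^2(P)$.

**Lemma 5.1.** *We have $L\ge L_0$ on $\mathcal C$, and $\sup_{\rho\in\mathcal C_\tau}d_{\rm BL}(\rho,\nu_{\theta(\rho)})\to0$ as $\tau\to0$.*

*Proof.* With $\theta=\theta(\rho)$,
$$
L(\rho)-L_0=\int(1-g_\theta)\,d\rho+\mathbb E\Big[\frac{A_\rho}{A_\theta}-1-\log\frac{A_\rho}{A_\theta}\Big].
$$
Both integrands are nonnegative, the first by (4.4) and Proposition 4.2(2).

Suppose that $\rho^k\in\mathcal C$ and $L(\rho^k)\to L_0$. The first term gives tightness. Along a subsequence, $\rho^k\Rightarrow\rho$ and $\theta(\rho^k)\to\theta$. Both terms vanish in the limit, so $\rho$ is carried by $\operatorname{supp}\nu_\theta$ and $A_\rho=A_\theta$.

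On $\{J=j\}$, the $n$th Fourier coefficient of $A_\rho$ in the angle of $Y_j$, for $n\ne0$, is $e^{-r^2/2}I_n(rR_Y)$ times that of $\mu_j$. Hence each $\mu_j$ is uniform. Linear independence of $F_0,\dots,F_3$ identifies the masses, so $\rho=\nu_\theta$. ∎

For small $\tau$, Proposition 4.2 thus applies throughout $\mathcal C_\tau$. By (4.9) and the decrease of $L$, we obtain $S\mathcal C_\tau\subset\mathcal C_\tau$.

If $\nu\in\mathcal S_\tau$, then $g_\nu=1$ on its support. Hence $\mu_\infty=0$. By (4.4), the support lies within $o(1)$ of $\operatorname{supp}\nu_{\theta(\nu)}$ as $\tau\to0$. Define the error of ring $j$ by
$$
\mathcal E_j(\nu)=\operatorname{Var}\Big(\int e_\xi\,\mu_j(d\xi)\ \Big|\ J=j\Big).
$$
Rotation invariance in $y_3$ gives $\mathcal E_3=0$.

**Proposition 5.2 (Torque balance).** *Uniformly over $\nu\in\mathcal S_\tau$, with $\theta=\theta(\nu)$,*
$$
\mathcal E_1\sin2(\theta-\theta_1)+\mathcal E_2\sin2(\theta-\theta_2)=o(\mathcal E_1+\mathcal E_2)\qquad(\tau\to0).
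$$

*Proof.* **The masses and radii are nearly exact.** Use the inner product $\langle F,F'\rangle=\mathbb E[FF'/A_\theta^2]$ and its norm. Put
$$
D=A_\nu-A_\theta,\qquad\delta=\|D\|,\qquad\bar D=\mathbb E[D\mid X,J].
$$
The function $\bar D$ is an orthogonal projection of $D$, and $\|D-\bar D\|^2\asymp\mathcal E_1+\mathcal E_2$. Since $\|D\|_\infty=o(1)$,
$$
g_\nu(\xi)-g_\theta(\xi)=-\langle e_\xi,D\rangle+o(\delta)\quad\text{in }C^1. \tag{5.1}
$$

On $\operatorname{supp}\mu_i$, let $t(\xi)$ be $|\xi|-s$ if $i=0$ and $|\xi|-r$ otherwise. There we have $g_\theta=1+O(t^2)$. The radial derivative of $g_\theta$ is $-k_it+O(t^2)$, with constants $k_i>0$. Since $\nabla g_\nu=0$ on the support and $t=o(1)$, (5.1) gives $t=O(\delta)$.

Let $m_i$ be the mass of the $i$th part of $\nu_\theta$. Put $w_i=\mu_i(\mathbb R^d)-m_i$ and $\bar t_i=\int t\,d\mu_i$. Let $F_i'$ be the derivative of $F_i$ with respect to its radius, $s$ or $r$. Then
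$$
\bar D=\sum_{i=0}^3(w_iF_i+\bar t_iF_i')+O(\delta^2). \tag{5.2}
$$
Linear independence gives $w_i=O(\delta)$.

By Lemma 5.1, the $\mu_i$-integrals of $e_\xi$ and of its radial derivative are $m_iF_i+o(1)$ and $m_iF_i'+o(1)$. Integrate (5.1) and its radial derivative against $\mu_i$, and use stationarity. This gives
$$
\langle F_i,D\rangle=o(\delta),\qquad m_i\langle F_i',D\rangle=-k_i\bar t_i+o(\delta).
$$
Pairing (5.2) with $D$ now yields
$$
\|\bar D\|^2+\sum_i\frac{k_i}{m_i}\bar t_i^{\,2}=o(\delta^2).
$$
Thus $\|\bar D\|$ and the $\bar t_i$ are $o(\delta)$. By (5.2), so are the $w_i$. In particular, $\delta^2\asymp\mathcal E_1+\mathcal E_2$.

**The angular equation.** Write $A_\nu=Q(X)+B(Y)$, where $Q$ is the contribution of $\mu_0$. We have $\|B-b\|_\infty=o(1)$, and the first step gives
$$
\|Q+b-A_\theta\|_\infty=o(\delta),\qquad \mathbb E[B\mid J=j]=b+o(\delta),\qquad\operatorname{Var}(B\mid J=j)=\mathcal E_j .
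$$
The tangential derivative of $g_\nu$ vanishes at the rotor. This says that $\mathbb E[\partial_\alpha\log(Q+B)]=0$. Insert (4.2), integrate by parts in $\alpha$, and use that $Q$ is even in $\alpha-\theta$. We obtain
$$
\sum_{j=1}^3\sin2(\theta-\theta_j)\,\mathbb E[\psi(B)\mid J=j]=0, \tag{5.3}
$$
where, for $w>0$,
$$
\psi(w)=\mathbb E\big[\chi(|X|)\cos2(\alpha-\theta)\,\log\{Q(X)+w\}\big].
$$
By (4.1), $\psi'(b)=o(\delta)$, while $\psi''(b)$ tends to a nonzero constant. Taylor's formula gives
$$
\mathbb E[\psi(B)\mid J=j]=\psi(b)+\tfrac12\psi''(b)\mathcal E_j+o(\delta^2).
$$
Substitute this into (5.3). The term $\psi(b)$ cancels because the three sines sum to zero. ∎

For $j\in\{1,2\}$, say that $\nu$ is in *phase $j$* if $\|A_\nu-A_\theta\|_\infty\le\kappa$ for some $\theta\in\Theta_j$. We now fix $\tau$ small enough for the preceding statements and for the following two. Both concern every $\nu\in\mathcal S_\tau$ and $\{i,j\}=\{1,2\}$.

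- **(A)** If $\mathcal E_i(\nu)<\tau\mathcal E_j(\nu)$, then $\nu$ is in phase $j$. This follows from Lemma 5.1 and Proposition 5.2.
- **(B)** Outside a fixed thin annulus about the ring in $E_i$, we have $g_\nu<1$ on $E_i$. In the annulus, the second radial derivative of $g_\nu$ is negative. The maximum of $g_\nu$ on each ray of $E_i$ is attained in the interior of the annulus. This follows from Lemma 5.1 and the nondegeneracy in (4.4).

## 6. Steering with small atoms

### 6.1. Trajectories with finitely many orbits

Let $\mathcal C_\tau^k$ consist of the measures in $\mathcal C_\tau$ whose restriction to $\Omega^c$ is carried by at most $k$ orbits of $\Gamma$. This set is also mapped into itself by $S$.

We use the Łojasiewicz inequality in the form of Wang et al. (2026, Lemma 3.3). Let $H$ be real analytic near a compact subset of an analytic Riemannian manifold, and let $L'\in\mathbb R$. Then there are $\vartheta\in[1/2,1)$ and $C$ such that $|H-L'|^\vartheta\le C\|\operatorname{grad}H\|$ at all points of the subset where $|H-L'|$ is small enough. The assertion is vacuous if $L'$ is not attained there.

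**Lemma 6.1.** *Fix $k$.*

1. *For each $L'$, there are $\vartheta<1$ and $C,\delta>0$ such that every trajectory in $\mathcal C_\tau^k$ with all losses in $[L',L'+\delta)$ has length at most $C\{L(\rho_0)-L'\}^{1-\vartheta}$.*
2. *Every trajectory in $\mathcal C_\tau^k$ converges to an element of $\mathcal S_\tau$.*
3. *The set $L(\mathcal S_\tau\cap\mathcal C_\tau^k)$ has no accumulation point.*

*Proof.* We first show that, for suitable $\vartheta\in[1/2,1)$, $C$ and $\delta$,
$$
|L(\rho)-L'|^\vartheta\le C\mathcal D(\rho)^{1/2}\qquad(\rho\in\mathcal C_\tau^k,\ |L(\rho)-L'|<\delta). \tag{6.1}
$$
We may assume that $\mathcal D(\rho)$ is small. The set $\Omega\cup\mathcal B^c$ has mass at most $4\mathcal D(\rho)$. Let $\rho'$ be $\rho$ conditioned on its complement. Then $\|A_{\rho'}-A_\rho\|_\infty\le C\mathcal D(\rho)$, and so
$$
|L(\rho')-L(\rho)|\le C\mathcal D(\rho),\qquad\mathcal D(\rho')\le C\mathcal D(\rho).
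$$

Write $\rho'=\sum_{l\le k}\sigma_l^2[\xi_l]$ with $(\sigma,\xi)\in\mathbb S^{k-1}\times\mathcal B^k$. Since $P$ has compact support, $L(\rho')$ is analytic in these parameters. Its Riemannian gradient has components
$$
-2\sigma_l\{g_{\rho'}(\xi_l)-1\},\qquad-\sigma_l^2\nabla g_{\rho'}(\xi_l).
$$
The squared norm is at most $4\mathcal D(\rho')$. The Łojasiewicz inequality gives $|L(\rho')-L'|^\vartheta\le C\mathcal D(\rho)^{1/2}$. Since $\vartheta\ge1/2$, this proves (6.1).

Part (3) is immediate from (6.1). For (1), put $a_n=L(\rho_n)-L'$. If $a_n>0$, then (3.2) and (6.1) give
$$
d_{\rm BL}(\rho_{n+1},\rho_n)\le Ca_n^{-\vartheta}(a_n-a_{n+1})\le C'(a_n^{1-\vartheta}-a_{n+1}^{1-\vartheta}).
$$
If $a_n=0$, the step is zero. Summing proves (1). For (2), apply (1) to a tail of the trajectory with $L'=\lim_nL(\rho_n)$. The limit exists by completeness of $d_{\rm BL}$ and is stationary by (3.2). ∎

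### 6.2. Selecting the phase

Call a probability measure $\rho$ *admissible* if $L(\rho)<L_0+\tau$ and
$$
\rho=\mu_0+\mu_1+\mu_2+\mu_3+\sigma,
$$
where the parts are nonnegative and $\Gamma$-invariant and satisfy two conditions.

- The parts $\mu_0,\dots,\mu_3$ are as in Section 5 and are carried by finitely many orbits.
- The part $\sigma$ has compact support, and $\Psi_n^\rho(\operatorname{supp}\sigma)\subset\{|z|>z_q\}$ for some $n$.

For that $n$, the iterate $S^n\rho$ lies in some $\mathcal C_\tau^k$. The trajectory of an admissible measure therefore has a limit in $\mathcal S_\tau$, and all its losses are at least $L_0$.

An *enlargement of size $t\ge0$* is a measure $(1-t)\rho+t\pi$, where $\pi$ is a finitely supported $\Gamma$-invariant probability measure on $E_1\cup E_2$. By finite-time continuity, all sufficiently small enlargements of an admissible measure are admissible. Successive enlargements combine into one whose size is at most the sum of their sizes.

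**Proposition 6.2.** *Let $\rho$ be admissible and $j\in\{1,2\}$. There are arbitrarily small admissible enlargements of $\rho$ whose limits are in phase $j$.*

*Proof.* Let $i=3-j$. We add atoms only in $E_i$. Every limit obtained in this way has at most as many orbits outside $E_i$ as $\mu_0+\mu_j+\mu_3$.

**Step 1: the error of ring $j$ is bounded below.** The measures in $\mathcal S_\tau$ with at most a given number of atoms in $E_j$ form a compact set. We claim that $\mathcal E_j>0$ on it.

Identify the atoms in $E_j$ with distinct nonzero complex numbers $\zeta_l$. If $\mathcal E_j=0$, then
$$
\sum_la_l\exp\{R_Y(\bar\zeta_lw+\zeta_l/w)/2\}
$$
is constant on $|w|=1$ for some $a_l>0$. It is then constant on $\mathbb C\setminus\{0\}$. Let $\zeta_1$ have maximal modulus, and take $w=t\zeta_1$ with $t\to\infty$. The first term is unbounded and dominates the others, a contradiction. Thus all our limits satisfy $\mathcal E_j\ge e_*$ for one $e_*>0$.

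**Step 2: an error in ring $i$ creates a growth region.** Suppose that $\nu\in\mathcal S_\tau$ and $\mathcal E_i(\nu)>0$. Let $\nu'$ be the average of $\nu$ over the rotations of $y_i$. Invariance of $P$ and strict concavity of the logarithm give $L(\nu')<L(\nu)$. By convexity, $\int g_\nu\,d(\nu'-\nu)>0$. Only the part on $E_i$ has changed, and $g_\nu=1$ on $\operatorname{supp}\nu$. Hence $g_\nu(\xi_*)>1$ for some $\xi_*\in E_i$.

**Step 3: one more orbit lowers the limiting loss.** Suppose that an admissible $\rho$ has a limit $\nu$ with $\mathcal E_i(\nu)>0$. Take $\xi_*$ from Step 2, and take $\mathcal V,\delta$ from Lemma 3.2. Choose $k$ with $S^n\rho\in\mathcal C_\tau^k$ for all large $n$. For such an $n$, put
$$
\xi=(\Psi_n^\rho)^{-1}(\xi_*)\in E_i,\qquad\rho'=(1-t)\rho+t[\xi].
$$
For all small $t>0$, the measure $S^n\rho'$ lies in $\mathcal C_\tau^{k+1}$ and gives positive mass to $\mathcal V$. It tends to $S^n\rho$ as $t\to0$.

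Suppose that the limiting loss of $\rho'$ is at least $L(\nu)$. Lemma 6.1(1) then bounds its length after time $n$ by
$$
C\{L(S^n\rho')-L(\nu)\}^{1-\vartheta},
$$
with constants independent of $n$ and $t$. Take $n$ large and then $t$ small. All iterates from time $n$ on then satisfy $\|A-A_\nu\|_\infty\le\delta$, contrary to Lemma 3.2. So, for this $n$ and all small $t>0$, the limiting loss of $\rho'$ is strictly below $L(\nu)$.

**Step 4: termination.** Repeat Step 3 as long as the current limit has $\mathcal E_i\ge\tau e_*$, using sizes with an arbitrarily small sum. If the process stops, Step 1 and (A) finish the proof.

Otherwise we obtain $\nu^m\in\mathcal S_\tau$ with strictly decreasing losses. Along a subsequence, $\nu^m\Rightarrow\nu\in\mathcal S_\tau$ and $\mathcal E_i(\nu)\ge\tau e_*$. Let $\bar g_\nu(\beta)$ be the maximum of $g_\nu$ on the ray of angle $\beta$ in $E_i$. By (B), each ray contains at most one atom of $\nu^m$, and its angle is a zero of $\bar g_{\nu^m}-1$.

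The entire functions $g_{\nu^m}$ converge to $g_\nu$ locally uniformly on $\mathbb C^d$. By (B) and the holomorphic implicit function theorem, the functions $\bar g_{\nu^m}$ extend, for large $m$, to a common complex neighborhood of $\mathbb R/2\pi\mathbb Z$. They converge there to $\bar g_\nu$. Step 2 shows that $\bar g_\nu\not\equiv1$. By Hurwitz's theorem, the number of real zeros of $\bar g_{\nu^m}-1$ in a period is bounded.

The subsequence therefore lies in a single $\mathcal C_\tau^k$. Its losses are distinct and converge, contrary to Lemma 6.1(3). ∎

## 7. Construction of the initial measure

**Lemma 7.1.** *Let $\rho$ be admissible and $K\subset\mathcal O$ compact. There are arbitrarily small admissible enlargements $\rho'$ such that $\Psi_n^{\rho'}(K)\subset\{|z|>z_q\}$ for all large $n$.*

*Proof.* Say that an admissible $\rho$ *clears level $l$* if $\Psi_n^\rho(K)\subset\{|z|>z_l\}$ for all large $n$. By (4.9), it suffices to check this at one time when $S^n\rho\in\mathcal C_\tau$. The property is therefore preserved by sufficiently small enlargements. Level $0$ is always cleared, because the flow preserves $\mathcal O$.

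Suppose that $\rho$ clears level $l<q$. By Proposition 6.2, after an arbitrarily small enlargement we may assume that its limit $\nu$ is in phase $1$ if $l$ is even and in phase $2$ if $l$ is odd. We show that it then clears level $l+1$.

Fix $\xi\in K$ and put $\xi_n=\Psi_n^\rho(\xi)$. By symmetry, assume that its last coordinate is eventually positive. Suppose that this coordinate does not eventually exceed $z_{l+1}$. The orbit is bounded, so by (4.9) it eventually stays in a compact subset of
$$
\mathcal O\cap\{z_l\le z\le z_{l+1}\}.
$$
By Proposition 4.2(3), $|\nabla g_\nu|\ge a>0$ on that subset. Since $T_{S^n\rho}\to T_\nu$ uniformly, (3.3) gives
$$
g_\nu(\xi_{n+1})\ge g_\nu(\xi_n)+\tfrac\eta2a^2-o(1).
$$
This contradicts the boundedness of $g_\nu$.

Each point of $K$ therefore eventually enters the open set $\{|z|>z_{l+1}\}$, which is invariant at late times. Compactness gives a common entry time. Induction on $l$ completes the proof. ∎

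*Proof of Theorem 2.1.* In $\nu_0$, replace $U_1$ and $U_2$ by uniform measures on inscribed regular polygons with a large even number of vertices. This gives an admissible measure $\rho^0$ with $\sigma=0$. Let $K_1\subset K_2\subset\cdots$ be $\Gamma$-invariant compact sets of positive volume whose union is $\mathcal O$. Let $\pi_m$ be the uniform probability measure on $K_m$.

Given an admissible $\rho^{m-1}$, apply Lemma 7.1 with $K_m$ to obtain an enlargement $\rho'$. For all small $t_m>0$, finite-time continuity shows that
$$
\rho^m=(1-t_m)\rho'+t_m\pi_m
$$
is admissible, with $t_m\pi_m$ included in the part $\sigma$. Choose the enlargement and $t_m$ so small that $\rho^m\ge(1-2^{-m})\rho^{m-1}$.

The measures $\rho^m$ converge in total variation to a probability measure $\rho_0$ with $L(\rho_0)\le L_0+\tau$. For every $m$,
$$
\rho_0\ge\prod_{k\ge1}(1-2^{-k})\,\rho^m .
$$
Thus $\rho_0$ dominates a positive multiple of each $\pi_m$. The complement of $\mathcal O$ is Lebesgue-null, so (1) holds.

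For each fixed $n$, continuity and admissibility give
$$
L(S^n\rho_0)=\lim_{m\to\infty}L(S^n\rho^m)\ge L_0. \tag{7.1}
$$
Together with (4.5), this proves (2).

For (3), suppose that $A_{\rho_n}$ converges pointwise on $\operatorname{supp}P$. Equicontinuity makes the convergence uniform. Since $\rho_n(\mathcal B^c)\le4\mathcal D(\rho_n)\to0$, the sequence has a weak limit point $\nu$, and $A_{\rho_n}\to A_\nu$. By (7.1), $\nu$ is not a minimizer. Convexity then shows that $g_\nu>1$ somewhere. Every $\rho_n$ has full support, so a tail of the trajectory contradicts Lemma 3.2. Weak convergence would imply convergence of the fitted densities, and finite length would imply weak convergence. ∎

## 8. Consequences and the role of the sample size

*Proof of Corollary 2.2.* By Lemma 3.1, $c_0\le\phi*\rho_0\le\phi(0)$ on $\operatorname{supp}P$, where $c_0$ does not depend on $\eta$. The initial losses $L_N(\rho_0)$ and the sample diameters therefore range over a fixed compact set. The threshold $\eta_0$ has a positive lower bound on this set, and we decrease $\eta_*$ below it. Theorem 2.1 of Wang et al. (2026) then shows that both quantities are finite.

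Almost surely, the empirical laws converge weakly to $P$. For each fixed $n$, we then have $\rho_n^N\Rightarrow\rho_n$. By (4.5) and (7.1),
$$
\liminf_{N\to\infty}\{L_N(\rho_n^N)-L_N^*\}\ge L(\rho_n)-L(\rho^\dagger)>\Delta .
$$
So the hitting times diverge. Fatou's lemma and Theorem 2.1(3) give the same conclusion for the lengths. ∎

Thus neither quantity can be bounded in terms of the initial measure, the step size, the target gap and a ball containing the data. Both must be allowed to depend on further features of the sample, such as its size.

**Remark 8.1 (Removing transport).** Reweighting alone does admit such a bound on the hitting time. The argument is the classical entropy estimate for EM-type iterations (Arimoto, 1972; Csiszár and Tusnády, 1984).

Let $\rho_{n+1}=(1-\eta+\eta g_{\rho_n})\rho_n$, where $0<\eta\le1$ and $\rho_0$ has full support. Let the data law be carried by a fixed closed ball. There is a minimizer $\rho^*$ carried by that ball, and $g_{\rho^*}=1$ on its support. Jensen's inequality gives $\int\log g_\rho\,d\rho^*\ge L(\rho)-L^*$.

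Cover the ball by finitely many disjoint cubes $Q$ of diameter $\delta\le1$, and put $\pi=\sum_Q\rho^*(Q)\rho_0(\cdot\mid Q)$. By (3.1), $\log g_\rho$ is Lipschitz on these cubes with a constant $C$ depending only on the ball. Since $\log(1-\eta+\eta g)\ge\eta\log g$,
$$
\eta\sum_{k<n}\{L(\rho_k)-L^*-C\delta\}\le\int\log\frac{d\rho_n}{d\rho_0}\,d\pi\le\max_Q\log\frac1{\rho_0(Q)} .
$$
The right-hand side does not depend on the data law. In particular, deleting the transport step from the example in Theorem 2.1 makes the likelihood gap tend to zero.

The construction uses exact symmetries of $P$ and $\rho_0$, and it uses the atoms of $\rho_0$ in an essential way. It does not decide whether failure is possible from an absolutely continuous full-support initialization, in dimensions below nine, or when $P$ is itself a Gaussian mixture.
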